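\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\F}{\mathbb{F}}
\allowdisplaybreaks

\begin{document}
\title{The Cache Size Needed for Minimum Load in Secure Coded Caching with Colluding Users}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In secure coded caching with $N\ge2$ files and $K$ users, a coalition of at most $l<K$ users must learn nothing from its caches, and nothing about unrequested files after delivery. With unlimited memory the least possible load is $\min(N,l)$. We study the cache size needed to reach this load with zero error and perfect secrecy, and show that it has a sharp transition. For fixed $N$ and $l$, it is $\Theta(K)$ if $N>l$, $O(K)$ if $N=l$, and $\Theta(K^l)$ if $N<l$. In the last case we find it within a factor $1.21+o(1)$, and exactly when $N=2$ or $l=K-1$. These lower bounds cover nonlinear codes, even if the minimum load is only approached. For $l=K-1$, $N\ge K-1$ and $K\ge10$, we also find the whole memory--load tradeoff. The answer is exact under linear placement, and correct to within $O(K^{-1/2})$ files of memory for arbitrary codes. There the minimum load needs a cache of $N-K+\sqrt{2K}+\frac32+O(K^{-1/2})$ files.
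\end{abstract}

\section{Introduction}
\IEEEPARstart{C}{oded} caching \cite{MN} uses storage at the users to shorten a later broadcast. When the content is valuable, the server may have to hide it from an eavesdropper \cite{STC}, or from every user who has not requested it \cite{RPKP}. Ma and Shao \cite{MS} extended the second requirement to coalitions. In their model a server holds $N$ files, each of $K$ users caches the equivalent of $M$ files, and the broadcast has the length of $R$ files. Up to $l$ users may pool what they know.

For $l=1$ much is known. Fang, Liu and Kang proved that the minimum load $R=1$ needs exactly $M=(N-1)(K-1)$ \cite{FLK1}. They also solved the three-user case \cite{FLK2} and, with demand privacy added, obtained a constant-factor characterization \cite{FLK3}. For $l\ge2$, the only bounds we know of in this model are those of \cite{MS}. They are within a factor $12$ of each other over a range of parameters, but they do not say how much memory the minimum load requires. For example, when $l=K-1\ge2$ the scheme of \cite{MS} gives only the point $(M,R)=(1,K)$.

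In this paper we study the least cache size $M^*$ at which the load reaches its minimum, which is $\min(N,l)$. We make two contributions.
\begin{itemize}
\item For fixed $N$ and $l$, we show that $M^*$ is at most linear in $K$ when $N\ge l$, and of order $K^l$ when $N<l$. For $N<l$ we determine it exactly if $N=2$ or $l=K-1$, and asymptotically within a factor $1.21$ otherwise.
\item For $l=K-1$, $N\ge K-1$ and $K\ge10$, we give a scheme and a converse for every cache size. They match under linear placement. For arbitrary codes they differ by $O(K^{-1/2})$ files of memory.
\end{itemize}

Several ingredients come from earlier work. For $N<l$, our schemes use the key distribution methods of Fiat and Naor \cite{FN} and of Blundo \emph{et al.} \cite{BDHKVY}, and the final counting step of the converse follows Blundo and Cresti \cite{BC}. That count assumes that groups of users share keys. The new step is to extract such keys from an arbitrary caching code whose load is only close to $N$. For this we prove an approximate, many-variable form of the double Markov lemma \cite{CK}, using the copying technique of \cite{ZY,Matus}; see also \cite{KR}. Our bounds for $N>l$ play a supporting role and extend ideas of \cite{FLK1,FLK3}. Coding across files in the placement goes back to \cite{CFL,TC}.

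Section \ref{s2} gives the model and Section \ref{s3} the results. Section \ref{s4} describes the schemes, Section \ref{s5} proves the outer bounds, and Section \ref{s6} concludes.

\section{Problem Formulation}\label{s2}
\subsection{System Description}
The server holds $N\ge2$ independent uniform files $W_1,\dots,W_N$ of $F$ bits each. It also holds a finite random key $E$, independent of the files. Write $[n]=\{1,\dots,n\}$ and $\Omega=(W_{[N]},E)$. The server first fills the caches $Z_1,\dots,Z_K$. A demand $D=(d_1,\dots,d_K)\in[N]^K$ is then announced, and the server broadcasts $X_D$.

The users who request the same file form a \emph{class}. For $L\subseteq[K]$, let $Z_L=(Z_k)_{k\in L}$ and $D(L)=\{d_k:k\in L\}$. Throughout, $1\le l\le K-1$, and entropies are measured in units of $F$ bits.

\subsection{Formal Statement}
An $(M,R)$ code, of any file length $F$, consists of functions $Z_k$ of $\Omega$ with at most $2^{MF}$ values and functions $X_D$ of $\Omega$ with at most $2^{RF}$ values. For all $k$, all $D$ and all $L$ with $1\le|L|\le l$, they must satisfy
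\begin{gather}
H(W_{d_k}\mid Z_k,X_D)=0,\label{dec}\\
I(W_{[N]};Z_L)=0,\label{pre}\\
I(W_{[N]\setminus D(L)};X_D,Z_L)=0.\label{post}
\end{gather}
A code has \emph{linear placement} if $\Omega$ is a uniform vector over a finite field, the files and the key are blocks of its coordinates, and every $Z_k$ is a linear function of $\Omega$. Its delivery and decoding may be arbitrary.

\begin{definition}
The pair $(M,R)$ is achievable if an $(M,R)$ code exists. Let $R^*(M)$ be the infimum of the achievable loads at memory $M$, and let
\[
M^*=\inf\{M:R^*(M)=\min(N,l)\}.
\]
\end{definition}

We protect against coalitions of \emph{at most} $l$ users, as in the system description of \cite{MS}. The displayed constraints in \cite{MS} list only $|L|=l$. For \eqref{post} that is weaker, because a larger coalition may request more files. Our exact values and Theorem \ref{T3} use the definition above. The orders of growth in Corollary \ref{C1} hold under both definitions (see the end of Section \ref{s5b}).

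\section{Main Results}\label{s3}
Define
\[
\Lambda=\sum_{i=N-1}^{l}\binom{K-1}{i},\quad
\varphi(n)=\min_{j\in\{1,2,\dots\}}\Big(\frac nj+\frac{j-1}2\Big).
\]
We begin with the inner bounds.

\begin{theorem}\label{T1}
The following pairs are achievable with linear placement.
\begin{itemize}
\item[a)] $R=l$ and $M=1+(N-1)(K-l)$.
\item[b)] If $N<l$: $R=N$ and $M=\sum_{i=1}^N\binom{\lfloor K/i\rfloor+l-1}{l}$. If in addition $N=2$ or $l=K-1$: $R=N$ and $M=\Lambda$.
\item[c)] If $l=K-1$ and $N\ge K-1$: for every rational $\sigma\in[0,1]$, $R=K-\sigma$ and
\[
M=1+\sigma\big(N-K+1+\varphi(K-1)\big).
\]
\end{itemize}
\end{theorem}

The first outer bound applies to all codes. Its main content is the case $N<l$.

\begin{theorem}\label{T2}
For every $M$, $R^*(M)\ge\min(N,l)$. If equality holds, then
\[
M\ge\begin{cases}
(N-l)(K-l),&N>l,\\
(\sqrt{K-l}-1)/2,&N=l,\\
\Lambda,&N<l.
\end{cases}
\]
\end{theorem}

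The second outer bound treats all cache sizes when all but one of the users may collude.

\begin{theorem}\label{T3}
Let $l=K-1$, $N\ge K-1$ and $K\ge10$. Every $(M,R)$ code satisfies
\begin{equation}\label{eT3}
M\ge1+(K-R)\big(N-K+1+\varphi(n)\big)
\end{equation}
with $n=K-2$. Under linear placement, \eqref{eT3} holds with $n=K-1$.
\end{theorem}

Comparing the inner and outer bounds gives two corollaries.

\begin{corollary}\label{C1}
Fix $N$ and $l$, and let $K\to\infty$. If $N>l$, then $M^*=\Theta(K)$. If $N=l$, then $M^*=O(K)$ and $M^*$ grows at least as fast as $\sqrt K$. If $N<l$, then
\[
1-o(1)\le\frac{M^*}{K^l/l!}\le\sum_{i=1}^Ni^{-l}+o(1)\le1.21+o(1).
\]
Moreover, for every $K$, if $N<l$ and either $N=2$ or $l=K-1$, then $M^*=\Lambda$.
\end{corollary}

The constant comes from $l\ge3$ and $\sum_{i\ge1}i^{-3}<1.21$. A smaller library can need more memory here because its minimum load is lower.

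\begin{corollary}\label{C2}
Let $l=K-1$, $N\ge K-1$ and $K\ge10$. Under linear placement, the optimal load for $M\ge1$ is
\[
\max\Big\{K-1,\ K-\frac{M-1}{N-K+1+\varphi(K-1)}\Big\}.
\]
At any load in $[K-1,K]$, arbitrary codes save at most $\varphi(K-1)-\varphi(K-2)=O(K^{-1/2})$ files of memory over linear placement. In particular,
\[
M^*=N-K+\sqrt{2K}+\tfrac32+O(K^{-1/2}).
\]
\end{corollary}

To check the estimates, note that $\varphi(n)$ is attained at the least $j$ with $j(j+1)\ge2n$. This $j$ is within $1$ of $\sqrt{2n}$. Hence $\varphi(n)=\sqrt{2n}-\frac12+O(n^{-1/2})$ and $0\le\varphi(n+1)-\varphi(n)\le1/j$. Table \ref{tab} shows the transition for $30$ users.

\begin{table}[t]
\centering
\caption{$M^*$ for arbitrary codes with $K=30$ and $l=29$}\label{tab}
\begin{tabular}{c|ccccc}
$N$&$2$&$27$&$28$&$29$&$30$\\\hline
Load&$2$&$27$&$28$&$29$&$29$\\
$M^*$&$2^{29}-1$&$4090$&$436$&$[8,8.125]$&$[9,9.125]$
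\end{tabular}
\end{table}

\section{Caches Assignment and Communication Scheme}\label{s4}
This section proves Theorem \ref{T1}. Let $\F$ be a field of characteristic two with more than $\max(N,K)$ elements, and let $\alpha_1,\alpha_2,\dots$ be distinct elements of $\F$. Unless stated otherwise, a file is one symbol of $\F$, and keys are independent uniform symbols.

\subsection{The Scheme with Load $l$}
\subsubsection{File Precoding}
Let $G$ be a $K\times l$ Vandermonde matrix with rows $g_k$, so that any $l$ rows are independent. For each $n<N$, independently choose $A_n$ uniformly among the $l\times K$ matrices with $A_nG=(W_n-W_N)I$. Put $A_N=0$. Let $V\in\F^l$ be an independent uniform column, and let $e_k$ be the $k$th unit row of $\F^K$.

\subsubsection{Placement and Transmission}
User $k$ stores
\[
v_k=g_kV-W_N,\qquad r_{k,n}=g_kA_n-(W_n-W_N)e_k
\]
for $n\in[N]$. We have $r_{k,N}=0$ and $r_{k,n}G=0$. The cache therefore takes $1+(N-1)(K-l)$ symbols. The server sends $X_D=V+\sum_uA_{d_u}e_u^{\mathsf T}\in\F^l$.

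\subsubsection{Proof of Achievability}
User $k$ decodes by
\begin{equation}\label{decA}
W_{d_k}=g_kX_D-v_k-\sum_u r_{k,d_u}e_u^{\mathsf T}.
\end{equation}
Let $|L|=l$ and fix the files. The map $A_n\mapsto(r_{k,n})_{k\in L}$ is a bijection onto the matrices $A'$ with $A'G=0$. So $r_L=(r_{k,n})_{k\in L,n\in[N]}$ is independent of the files, and the same holds for smaller $L$.

Given the files and all $A_n$, the vector $(v_k)_{k\in L}$ is uniform, which proves \eqref{pre}. Under the same conditioning $X_D$ is uniform, so $(r_L,X_D)$ is independent of the files. By \eqref{decA}, the remaining symbols $v_k$ of the coalition are functions of $r_L$, $X_D$ and $W_{D(L)}$. This proves \eqref{post}.

\subsection{The Schemes with Load $N$}
Here the caches hold only keys, so \eqref{pre} is immediate. Each class receives its file plus a pad known to all its members. For \eqref{post} it suffices that, given $Z_L$, the pads of the classes disjoint from $L$ are independent and uniform.

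\subsubsection{General Parameters}
For $i\in[N]$, put $t_i=\lfloor K/i\rfloor$. As in \cite{BDHKVY}, choose independent uniform symmetric polynomials $P_i$ in $t_i$ variables, of degree at most $l$ in each variable. User $k$ stores $P_i(\alpha_k,\cdot)$ for every $i$, which takes $\binom{t_i+l-1}{l}$ symbols.

The $i$th largest class has at most $t_i$ members. Its pad is $P_i$ evaluated at their points, with one point repeated as needed. Suppose that this class avoids $L$. Adding a multiple of $\prod_{u=1}^{t_i}\prod_{k\in L}(x_u-\alpha_k)$ to $P_i$ leaves $Z_L$ unchanged and shifts the pad by any desired amount. Different classes use independent polynomials, so the pads have the required property.

\subsubsection{Two Files}
As in \cite{FN}, for each set $T$ with $1\le|T|\le l$, give a key $\kappa_T$ to all users outside $T$. Each user stores $\Lambda$ keys. If there is only one class, send its file in the clear. Otherwise, the pad of a class is the sum of $\kappa_T$ over the sets $T$ contained in the other class. A coalition $L$ inside the other class lacks the summand $\kappa_L$.

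\subsubsection{The Case $l=K-1$}
Give every nonempty set of at most $K-N+1$ users its own key. Each user again stores $\Lambda$ keys. Split the classes into exactly $N$ nonempty parts, and send each part its file padded with the key of that part.

\subsection{The Scheme for All but One Colluding Users}\label{s4c}
Let $l=K-1$ and $N\ge K-1$. Individual pads achieve $(1,K)$. By memory sharing, it remains to treat $\sigma=1$. A demand with few repetitions is served using shares of a coded library. A demand with many repetitions is served using pair keys. We let the changeover point vary across the file.

\subsubsection{File Precoding}
Let $j$ attain $\varphi(K-1)$. Each file consists of $j$ symbols $W_{n,b}$, $b\in[j]$. For each $b$ and each $0\le r<N-K+b$, choose shares $z_{1,b,r},\dots,z_{K,b,r}$ uniformly subject to
\[
\sum_kz_{k,b,r}=\sum_n\alpha_n^rW_{n,b}.
\]

\subsubsection{Placement Strategy}
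User $k$ stores all its shares $z_{k,b,r}$, together with $j$ individual keys. It also stores one key in common with each other user.

\subsubsection{Transmission Strategy}
Suppose that $K-i$ distinct files are requested. A class of size $s$ contains at least $s-1$ pairs, so we can list $i$ distinct pairs of users with equal requests. Each position $b$ is served with $K-1$ symbols.

If $b\le i$, the $b$th pair receives $b$th symbol of its file padded with the pair's key. Every other user receives its symbol padded with its $b$th individual key.

If $b>i$, write
\[
p(x)=\prod_{n\notin D([K])}(x-\alpha_n)=\sum_rp_rx^r .
\]
The degree of $p$ is $N-K+i<N-K+b$, so user $k$ can compute $z_k=\sum_rp_rz_{k,b,r}$. For each requested file $n$ we have $p(\alpha_n)\ne0$. Since $|\F|>2$, we can choose nonzero $\lambda_k$ with $\sum_{k:d_k=n}\lambda_k=p(\alpha_n)$. The symbols
\[
x_k=\lambda_kW_{d_k,b}-z_k,\qquad k\in[K],
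\]
then sum to zero. The server sends $x_1,\dots,x_{K-1}$.

\subsubsection{Proof of Achievability}
Every user can remove its pads, and can compute $x_k$ and $z_k$. So every user decodes.

Fix the files, a coalition $L$, and a user $k_0\notin L$. The shares of all users other than $k_0$ are independent and uniform, which gives \eqref{pre}.

Consider a position $b>i$. For $k\in L$, the symbol $x_k$ is a function of $Z_k$ and $W_{d_k}$. For $k\notin L\cup\{k_0\}$, the symbols $x_k$ are uniform and independent of each other and of $Z_L$, because $p\ne0$. The symbol $x_{k_0}$ is determined by the others. Different positions use independent shares.

In the positions $b\le i$, each key pads at most one symbol. If the coalition holds that key, the symbol belongs to a file that it requested. Thus the law of $(X_D,Z_L)$ depends on the files only through $W_{D(L)}$, which gives \eqref{post}.

\subsubsection{The Rate Pair}
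The load is $K-1$, and
\begin{align*}
M&=\frac1j\Big(j+K-1+\sum_{b=1}^j(N-K+b)\Big)\\
&=N-K+2+\varphi(K-1).
\end{align*}
This completes the proof of Theorem \ref{T1}.

\subsection{Example}
Take $N=K=7$, $l=6$ and $j=3$ in Section \ref{s4c}. Each user stores $3$ individual keys, $6$ pair keys and $1+2+3$ shares, so $M=15/3=5$. For $D=(1,1,2,3,4,5,6)$ we have $i=1$. In position $1$, users $1$ and $2$ share one transmission. Positions $2$ and $3$ use $p(x)=x-\alpha_7$. The server sends $18$ symbols, so $R=6$.

\section{Proof of Outer Bounds}\label{s5}
Suppose that the users in $A$, with $|A|\le l$, request distinct files. By \eqref{dec} and \eqref{pre},
\[
I(X_D;Z_A,W_{D(A)})\ge I(X_D;W_{D(A)}\mid Z_A)=|A|.
\]
Therefore
\begin{equation}\label{basic}
0\le H(X_D\mid Z_A,W_{D(A)})\le R-|A|,
\end{equation}
and so $R\ge\min(N,l)$. For the rest of Theorem \ref{T2}, we take codes of memory $M$ and load $\min(N,l)+\delta$, and let $\delta\to0$. Constants in $O(\delta)$ depend only on $N$, $K$ and $M$.

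\subsection{Proof of Theorem \ref{T2} for $N\ge l$}
Let $N>l$. Each user $k<l$ always requests file $k$. Put $C=(Z_{[l-1]},W_{[l]})$. For $u>l$ and $n>l$, let $X_{u,n}$ be the broadcast when $u$ requests $n$ and all other users $k\ge l$ request $l$. Let $\mathbf X_u=(X_{u,n})_{n>l}$.

By \eqref{basic}, $H(\mathbf X_u\mid Z_k,C)=O(\delta)$ for every $k\ge l$ with $k\ne u$. On the other hand, $(\mathbf X_u,Z_u)$ determines $N-l$ files that are independent of $(Z_u,C)$. Hence
\begin{align*}
H(\mathbf X_u\mid\mathbf X_{<u},C)&\ge H(\mathbf X_u\mid Z_u,C)-H(\mathbf X_{<u}\mid Z_u,C)\\
&\ge N-l-O(\delta).
\end{align*}
The sum of the left sides over $u>l$ is at most $H(Z_l)+O(\delta)$. This gives $M\ge(N-l)(K-l)$. The case $N=l$ is proved in Appendix \ref{appB}.

\subsection{Proof of Theorem \ref{T2} for $N<l$}\label{s5b}
We show that all members of a class learn almost the same thing about the broadcast. The next lemma, proved in Appendix \ref{appA}, turns this into a common key.

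\begin{lemma}\label{L1}
For every $M$ and $s$ there is a function $\eta(\delta)$, tending to $0$ as $\delta\to0$, with the following property. Let $Y,Z_1,\dots,Z_s$ be functions of a finite random variable $\Omega$. Suppose that $H(Z_k)\le M$ and $I(Y;Z_k\mid Z_{k'})\le\delta$ for all $k,k'$. Then there is a finite random variable $U$, jointly distributed with $\Omega$, such that
\begin{equation}\label{eL1}
I(Y;Z_1\mid U)\le\eta,\qquad I(U;\Omega\mid Z_k)\le\eta\quad(k\in[s]).
\end{equation}
The function $\eta$ does not depend on the alphabets or on the unit of entropy.
\end{lemma}

Let $\mathcal T$ be the family of sets $T\subseteq[K]\setminus\{1\}$ with $N-1\le|T|\le l$. It has $\Lambda$ members. For $T\in\mathcal T$, choose a demand in which all users outside $T$ request file $1$ and $D(T)=\{2,\dots,N\}$. Let $X$ be its broadcast and put $Y=(X,W_1)$.

\subsubsection{The Class Has a Common View}
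Applying \eqref{post} to $T$ gives $H(W_1\mid X,Z_T)=1$. So for $k\notin T$,
\[
I(Y;Z_k)\ge I(W_1;Z_k\mid X)=1.
\]
Now take distinct $k,k'\notin T$. Choose $B\subseteq T$ of size $N-1$ with $D(B)=\{2,\dots,N\}$. The set $B\cup\{k,k'\}$ has $N+1\le l$ users. This is where $N<l$ is used. By \eqref{dec} and \eqref{pre},
\begin{align*}
H(X\mid Z_k,Z_{k'},W_1)&\ge H(W_2,\dots,W_N\mid Z_B,Z_k,Z_{k'},W_1)\\
&=N-1.
\end{align*}
Since $(Z_k,Z_{k'})$ is independent of $W_1$,
\[
I(Y;Z_k,Z_{k'})=I(X;Z_k,Z_{k'}\mid W_1)\le1+\delta.
\]
Subtracting $I(Y;Z_{k'})\ge1$ gives $I(Y;Z_k\mid Z_{k'})\le\delta$.

\subsubsection{Extracting a Key}
Apply Lemma \ref{L1} to the users outside $T$, who include user $1$. We obtain $U_T$ with $I(Y;Z_1\mid U_T)\le\eta$ and
\begin{equation}\label{known}
I(U_T;\Omega\mid Z_k)\le\eta\qquad(k\notin T).
\end{equation}
Here $\eta$ can be chosen to depend only on $\delta$, $M$ and $K$. User $1$ decodes $W_1$, so
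\[
H(W_1\mid X,U_T)=I(W_1;Z_1\mid X,U_T)\le\eta.
\]
Consequently
\begin{equation}\label{secret}
I(U_T;\Omega\mid Z_T)\ge I(U_T;W_1\mid X,Z_T)\ge1-\eta.
\end{equation}

\subsubsection{Counting the Keys}
Generate the variables $U_T$ independently given $\Omega$. This preserves \eqref{known} and \eqref{secret}. It also makes $I(\,\cdot\,;\Omega\mid Z_A)$ subadditive over these variables, for every $A$.

Order $\mathcal T$ by nondecreasing size. If $T'$ precedes $T$, some $k\in T$ lies outside $T'$. Caches are functions of $\Omega$, so \eqref{known} gives $I(U_{T'};\Omega\mid Z_T)\le\eta$. Thus
\begin{align*}
I(U_T;\Omega\mid U_{<T})&\ge I(U_T;\Omega\mid U_{<T},Z_T)\\
&\ge I(U_T;\Omega\mid Z_T)-I(U_{<T};\Omega\mid Z_T)\\
&\ge1-\Lambda\eta .
\end{align*}
Sum over $T$, and use \eqref{known} with $k=1$:
\[
\Lambda(1-\Lambda\eta)\le I\big((U_T)_{T\in\mathcal T};\Omega\big)\le H(Z_1)+\Lambda\eta.
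\]
Letting $\delta\to0$ gives $M\ge\Lambda$.

If \eqref{post} is imposed only for $|L|=l$, keep only the sets $T$ of size $l$. The same proof gives $M\ge\binom{K-1}{l}$. The proofs for $N\ge l$ use \eqref{post} only with $|L|=l$.

\subsection{Proof of Theorem \ref{T3}}
Put $\sigma=K-R$ and
\[
h_a=H(W_a\mid Z_{[K]},W_{[a-1]})\le1 .
\]
For $0\le s\le K-1$, let $\gamma_s$ be the average of $H(Z_k\mid Z_A)$ over all $k$ and all sets $A\not\ni k$ of size $s$. The sequence $\gamma_s$ is nonincreasing. With $n$ as in the theorem, define
\[
y=(\gamma_0-\gamma_{K-1})/n.
\]

\subsubsection{A Bound on the Memory}
Let user $k$ request file $2$, and let the set $A$ of all other users request file $1$. Write $W^-=(W_2,\dots,W_N)$. By \eqref{dec} and \eqref{post},
\begin{align*}
H(Z_k\mid Z_A)&\ge I(Z_k;W^-\mid Z_A,X_D,W_1)\\
&\ge N-1-\sum_{a=3}^Nh_a .
\end{align*}
Since $M\ge\gamma_0=ny+\gamma_{K-1}$, it follows that
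\begin{equation}\label{mem}
M\ge1+ny+\sum_{a=3}^N(1-h_a).
\end{equation}

\subsubsection{A Bound on the Load}
We claim that
\begin{align}
1-h_a&\ge\sigma&&(K\le a\le N),\label{ld0}\\
1-h_{K-i}&\ge\sigma-iy&&(1\le i\le(K-2)/2).\label{ld1}
\end{align}
Order the users in any way. Choose $i\ge0$ disjoint pairs of consecutive users among the first $K-1$. Consider a demand whose classes are these pairs and the remaining single users. The first $K-1$ users request the files $1,\dots,K-i-1$. The last user requests file $a$, where $a=K-i$ if $i\ge1$ and $a\ge K$ if $i=0$.

Let $X$ be the broadcast, and let $V_m$ consist of the cache and the requested file of the $m$th user. Then
\begin{equation}\label{chain}
R\ge\sum_{m=1}^KI(X;V_m\mid V_{<m}).
\end{equation}
If $m<K$ and the $m$th user requests a new file, its term is at least $1$, by \eqref{dec} and \eqref{pre}. The last term is at least $h_a$, by \eqref{dec}.

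It remains to treat the second user $v$ of a pair $(u,v)$. Let $W^\circ$ be the file of the pair, $P$ the set of users before the pair, and $O=[K]\setminus\{u,v\}$. Put $W'=(W_{D(P)},W^\circ)$. The term of $v$ is
\[
J=I(X;Z_v\mid Z_P,Z_u,W').
\]
By \eqref{pre}, $(Z_P,Z_u,Z_v)$ is independent of the files. By \eqref{post}, $I(W^\circ;X,Z_O)=0$. Note also that $(X,Z_O)$ determines $Z_P$ and $W_{D(P)}$. These facts give
\begin{align*}
I(X;Z_v\mid Z_P,W')={}&I(X;Z_v,W^\circ\mid Z_P,W_{D(P)})\\
&-I(X;W^\circ\mid Z_P,W_{D(P)})\ge1-0.
\end{align*}
Hence
\begin{align}
J&\ge I(X;Z_v\mid Z_P,W')-I(Z_u;Z_v\mid Z_P,W')\notag\\
&\ge1-I(Z_u;Z_v\mid Z_P).\label{J1}
\end{align}

Taking $i=0$ in \eqref{chain} proves \eqref{ld0}. For $i\ge1$, average over all orders of the users. A pair with $|P|=s$ then loses $\gamma_s-\gamma_{s+1}$ in \eqref{J1}. Next, let the $i$ values of $s$ be a uniform cyclic shift of $\{0,2,\dots,2i-2\}$ modulo $K-2$. The pairs are disjoint because $2i\le K-2$. Each $s\in\{0,\dots,K-3\}$ occurs with probability $i/(K-2)$. Therefore
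\begin{equation}\label{av1}
\sigma\le1-h_{K-i}+i\,\frac{\gamma_0-\gamma_{K-2}}{K-2}.
\end{equation}
Since $\gamma_{K-2}\ge\gamma_{K-1}$, this proves \eqref{ld1} for $n=K-2$.

\subsubsection{Linear Placement}
Let $Q$ be the common part of $(Z_P,Z_u)$ and $(Z_P,Z_v)$, given by the intersection of their spaces of linear forms. Then $Q$ is a function of each of them, and they are independent given $Q$. They remain independent given $(Q,W')$, by \eqref{pre}. Thus
\begin{align*}
J&\ge I(X;Z_v\mid Q,W')\\
&\ge1-I(X;W^\circ\mid Q,W_{D(P)})\\
&\ge1-I(W^\circ;X,Z_O,Q)\\
&\ge1-H(Q\mid Z_O)\ \ge\ 1-I(Z_u;Z_v\mid Z_O).
\end{align*}
The last step holds because $Q$ is a function of $(Z_O,Z_u)$ and also of $(Z_O,Z_v)$. Averaging \eqref{chain} over the orders now gives
\begin{equation}\label{av2}
\sigma\le1-h_{K-i}+i(\gamma_{K-2}-\gamma_{K-1}).
\end{equation}
Combine \eqref{av1} and \eqref{av2} with weights $\frac{K-2}{K-1}$ and $\frac1{K-1}$. This proves \eqref{ld1} for $n=K-1$.

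\subsubsection{Combining the Bounds}
Let $j$ be the least integer with $j(j+1)\ge2n$. Write $n=\binom j2+\theta j$ with $0<\theta\le1$. The number $m=\lfloor(K-2)/2\rfloor$ is at least $4$, so $m(m+1)\ge4m+4\ge2n$. Hence $j\le m$, and in particular $K-j\ge3$.

In \eqref{mem}, apply \eqref{ld0} for $a\ge K$ and \eqref{ld1} for $i<j$. For $i=j$, use $1-h_{K-j}\ge\theta(1-h_{K-j})$ and then \eqref{ld1}. Drop the other terms, which are nonnegative. We obtain
\begin{align*}
M&\ge1+ny+(N-K+1)\sigma\\
&\qquad+\sum_{i=1}^{j-1}(\sigma-iy)+\theta(\sigma-jy)\\
&=1+\sigma\big(N-K+1+j-1+\theta\big).
\end{align*}
Finally, $j-1+\theta=\frac nj+\frac{j-1}2=\varphi(n)$. This proves Theorem \ref{T3}.

\section{Conclusion}\label{s6}
The memory needed for minimum load depends sharply on whether a coalition can have more members than the library has files. If it can, every code that approaches this load contains a separate key for each possible large coalition, and for fixed $N$ and $l$ the caches grow as $K^l$. If it cannot, caches linear in $K$ suffice.

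Three gaps remain. For fixed $N=l$, we have only placed $M^*$ between the orders $\sqrt K$ and $K$. For fixed $3\le N<l$, its leading constant is known only within the factor in Corollary \ref{C1}. For $l=K-1$, we do not know whether nonlinear placement can realize the small saving that Corollary \ref{C2} allows.

\appendices
\section{Proof of Lemma \ref{L1}}\label{appA}
We use induction on $s$. For $s=1$, take $U=Z_1$. Suppose that $U$ satisfies \eqref{eL1} for the first $s$ variables. Put $Z=Z_{s+1}$ and $\epsilon=\delta+2\eta$, where we may assume $\delta>0$.

We have $I(Y;U\mid Z,Z_1)\le I(U;\Omega\mid Z_1)\le\eta$, and therefore $I(Y;Z,U\mid Z_1)\le\delta+\eta$. It follows that
\begin{align}
I(Y;U\mid Z)&\le I(Y;Z_1\mid Z)+\eta\le\epsilon,\label{a1}\\
I(Y;Z,Z_1\mid U)&\le I(Y;Z_1\mid U)+\delta+\eta\le\epsilon.\label{a2}
\end{align}

Let $m=\lceil\epsilon^{-1/2}\rceil$. Let $U'=(Y_1,\dots,Y_m)$ consist of independent samples from the law of $Y$ given $(U,Z)$, drawn independently of $\Omega$ given $(U,Z)$. Then $Y,Y_1,\dots,Y_m$ are i.i.d. given $(U,Z)$. By \eqref{a1} and \eqref{a2},
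\[
I(U';U\mid Z)\le m\epsilon,\qquad I(U';Z\mid U)\le m\epsilon.
\]
For the new variable $Z$, this gives
\[
I(U';\Omega\mid Z)\le I(U';U\mid Z)\le m\epsilon.
\]
For $k\le s$, it gives
\begin{align*}
I(U';\Omega\mid Z_k)&\le I(U;\Omega\mid Z_k)+I(U';\Omega\mid U)\\
&=I(U;\Omega\mid Z_k)+I(U';Z\mid U)\le\eta+m\epsilon.
\end{align*}

Expand $I(U',Y;U,Z)$ by the chain rule over the $m+1$ samples. The terms are nonincreasing, because the samples are i.i.d. given $(U,Z)$. Hence the last term satisfies
\begin{align*}
I(Y;U,Z\mid U')&\le\frac{H(Z)+I(U',Y;U\mid Z)}{m+1}\\
&\le\frac M{m+1}+\epsilon.
\end{align*}
Also $I(Y;Z_1\mid U,Z,U')=I(Y;Z_1\mid U,Z)\le\epsilon$, by \eqref{a2}. Adding these two bounds,
\[
I(Y;Z_1\mid U')\le\frac M{m+1}+2\epsilon.
\]
So $U'$ satisfies \eqref{eL1} for $s+1$ variables, with $\eta$ replaced by
\[
\max\Big\{\eta+m\epsilon,\ \frac M{m+1}+2\epsilon\Big\}.
\]
This tends to $0$ as $\delta\to0$. \hfill$\square$

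\section{Proof of Theorem \ref{T2} for $N=l$}\label{appB}
Put $m=K-l$ and $t=\lceil2M+2\rceil$. We must show that $m\le(2M+1)^2$. Every code has $M\ge1$, since a user can decode a file that the broadcast alone hides. This settles $m\le9$. If $m\ge10$ and $t>m/2+1$, then $M>m/4-1\ge(\sqrt m-1)/2$. So assume $m\ge10$ and $t\le m/2+1$.

Each user $k\le l$ always requests file $k$. Put $C=(Z_{[l-1]},W_{[l-1]})$. For $T\subseteq\{l+1,\dots,K\}$, let $X_T$ be the broadcast when the users in $T$ request file $1$ and the other users $k>l$ request file $l$. By \eqref{basic},
\begin{equation}\label{b1}
H(X_T\mid C,Z_k,W_l)\le\delta\qquad(k\ge l,\ k\notin T).
\end{equation}
For $k\in T$, condition \eqref{post} for the coalition $[l-1]\cup\{k\}$ gives
\[
H(X_T\mid C,Z_k)=H(X_T\mid C,Z_k,W_l)=:\beta(T,k).
\]
Let $\beta_s$ be the average of $\beta(T,k)$ over $|T|=s$ and $k\in T$. Let $k_1,\dots,k_m$ be a uniformly random order of the users $k>l$.

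First take $T_s=\{k_1,\dots,k_s\}$. Conditioning on $Z_{k_s}$ and applying \eqref{b1} to the earlier broadcasts gives
\[
H(X_{T_s}\mid X_{T_1},\dots,X_{T_{s-1}},C,W_l)\ge\beta(T_s,k_s)-O(\delta).
\]
By \eqref{b1} with $k=l$, the left sides sum to at most $M+O(\delta)$. Averaging, we find $s$ with $\lceil m/2\rceil\le s\le m-1$ and
\begin{equation}\label{b2}
\beta_s\le M/\lfloor m/2\rfloor+O(\delta).
\end{equation}

Next, for $r\in[t]$, let $X^{(r)}$ be the broadcast for the set $S_r=\{k_1,\dots,k_{s+1}\}\setminus\{k_r\}$. This is defined because $t\le s+1$. User $k_r$ decodes $W_l$ from $X^{(r)}$, and $W_l$ is independent of $(C,Z_{k_r})$. Thus
\begin{align*}
H(X^{(r)}\mid X^{(<r)},C)&\ge H(W_l\mid X^{(<r)},C,Z_{k_r})\\
&\ge1-\sum_{r'<r}\beta(S_{r'},k_r).
\end{align*}
By \eqref{b1} with $k=l$, the left sides sum to at most $H(Z_l,W_l)+O(\delta)$. Averaging gives
\[
t-\binom t2\beta_s\le M+1+O(\delta)\le\frac t2+O(\delta).
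\]
So $1\le(2M+2)\beta_s+O(\delta)$. Insert \eqref{b2} and let $\delta\to0$. We get $\lfloor m/2\rfloor\le2M(M+1)$, and hence $m\le(2M+1)^2$. \hfill$\square$

\end{document}
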